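\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[round]{natbib}
\usepackage[shortlabels]{enumitem}

\newcommand{\E}{\operatorname{\mathbb E}}
\newcommand{\Prob}{\operatorname{\mathbb P}}
\newcommand{\norm}[1]{\lVert #1 \rVert}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\allowdisplaybreaks

\title{Maxwell's Demon in Discrete-Time\\ Major-Minor Mean Field Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Major-minor mean field games (M3FGs) replace $N$ minor players by their distribution, at a cost of order $1/\sqrt N$ over a fixed horizon. In the finite game, however, the major player sees the sampling fluctuations and acts on all minor players at once, so she can try to accumulate the fluctuations in her favor. We ask for how many steps $T$ the mean field approximation survives this. For finite state spaces and bounded total mean field feedback in the dynamics, we determine the worst-case error up to logarithmic factors. It is $\sqrt{T/N}$ against an arbitrary major player and $N^{-1/2}+(T/N^2)^{1/3}$ against a Lipschitz one. If the square roots of her action probabilities are Lipschitz, it is $N^{-1/2}+(T/N^3)^{1/4}$. Mean field equilibria therefore remain approximate Nash equilibria for about $N$, $N^2$ and $N^3$ steps respectively. A single game with four minor states shows that all three horizons are sharp. The upper bounds combine a differential privacy argument over short time windows with a stability bound for long products of stochastic matrices. The last two horizons rely on the bounded number of minor states, and we show that they shrink without it.
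\end{abstract}

\section{Introduction}

Mean field games make large stochastic games tractable by summarizing many similar players through their state distribution, the mean field (MF). Major-minor mean field games (M3FGs) add one player, such as a regulator or a platform, whose actions affect everybody \citep{huang2010,carmona2016}. \citet{cui2024} introduced a discrete-time version with finite state spaces, together with a learning algorithm. To justify the model, they prove propagation of chaos and an approximate Nash property at rate $\mathcal O(1/\sqrt N)$, uniformly over an equi-Lipschitz class of policies. The horizon $T$ is fixed in these results, and the constants obtained from the proof grow exponentially with it. The authors regard the Lipschitz condition as technical and leave piecewise Lipschitz policies open.

For long horizons, one source of error is well understood. Without a major player, feedback from the MF into the dynamics can amplify sampling noise exponentially \citep{yardim2024}. If there is no such feedback, the players are independent and the error is $\mathcal O(1/\sqrt N)$ at all times. A major player is a second source of error, even when the minor players ignore each other. She can wait for a favorable fluctuation and then lock it in, like Maxwell's demon at the door between two chambers. This mechanism is known from feedback ratchets in physics \citep{cao2004}. It also appears in the control of random populations \citep{colcombet2020,gimbert2024}, where a controller isolates single agents, and the question is whether she can gather all agents given unlimited time. In an M3FG the natural question is quantitative: \emph{how long does the major player need to profit from the fluctuations, and how much does the Lipschitz condition slow her down?} To our knowledge, this question has not been studied.

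The closest tools come from adaptive data analysis, if one views the minor players as a sample and the major player as an analyst who reuses it. Counting or information bounds control an arbitrary analyst for about $N$ rounds \citep{russo2016}. Stability bounds control about $N$ rounds that are each $\mathcal O(1/N)$-stable in total variation, and about $N^2$ rounds that are each $\mathcal O(1/N)$-differentially private \citep{dwork2015,bassily2016}. These two cases correspond to Lipschitz and softmax policies. The known bounds thus do not separate a Lipschitz major player from an arbitrary one.

We show that the answer in both cases is larger by a factor of $N$. We first bound the distance between the empirical MF and its prediction, with explicit dependence on $N$, $T$ and the regularity of the major policy, and deduce the approximate Nash property over long horizons. The gain comes from the fact that a minor player with few states cannot add up many small biases. We make this precise by adapting the coin theorem for branching programs \citep{brody2010,steinberger2013,steinke2014} to arbitrary stochastic matrices. We then give one game in which the bounds are attained up to logarithmic factors, and a second game which shows that a bound on the number of states is needed. All proofs are in the appendix.

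\section{Major-Minor Mean Field Games}

We use the model of \citet{cui2024}, with rewards averaged over time and with policies that may also depend on the major player's history.

\textit{Notation: Distributions are row vectors, $\norm{\cdot}$ is the $L_1$ norm, $z_+ \coloneqq \max\{z,0\}$ and $[N]\coloneqq\{1,\dots,N\}$. We write $\ell_N \coloneqq \ln(e^2N)$.}

\subsection{Finite Player Game}

There are $N\ge2$ minor players with finite state and action spaces $\mathcal X,\mathcal U$, and one major player with finite spaces $\mathcal X^0,\mathcal U^0$. Let $w\coloneqq|\mathcal X|\ge2$ and $m\coloneqq|\mathcal U^0|\ge2$. The initial states $x^i_0\sim\mu_0$ and $x^0_0\sim\mu^0_0$ are independent, and $\mu^N_t$ is the empirical distribution of the minor states. At each time $t=0,\dots,T-1$, all players choose actions simultaneously and then move independently according to
\begin{equation}\label{eq:finite}
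x^i_{t+1}\sim P(\cdot\mid x^i_t,u^i_t,x^0_t,u^0_t,\mu^N_t),\qquad
x^0_{t+1}\sim P^0(\cdot\mid x^0_t,u^0_t,\mu^N_t).
\end{equation}
The objectives are
\begin{equation}\label{eq:objectives}
J^i_N=\frac1T\sum_{t<T}\E\, r(x^i_t,u^i_t,x^0_t,u^0_t,\mu^N_t),\qquad
J^0_N=\frac1T\sum_{t<T}\E\, r^0(x^0_t,u^0_t,\mu^N_t).
\end{equation}

Let $h_t\coloneqq(x^0_0,u^0_0,\dots,u^0_{t-1},x^0_t)$ be the major history. A \emph{strategy} may use all current states and all earlier states and actions. A \emph{policy} is a strategy of the form $\pi_t(u\mid x^i_t,h_t,\mu^N_t)$ for a minor player, or $\sigma_t(u^0\mid h_t,\mu^N_t)$ for the major player. It is Markov if it uses $h_t$ only through $x^0_t$.

\subsection{Mean Field Game}

Fix a policy $\pi$ shared by the minor players. It defines the stochastic matrices
\[
K_t(h_t,u^0,\mu)(x,y)\coloneqq\sum_{u}\pi_t(u\mid x,h_t,\mu)\,P(y\mid x,u,x^0_t,u^0,\mu)
\]
and the \emph{predicted MF}, which starts at $\mu_0$ and follows
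\begin{equation}\label{eq:mf}
\mu_{t+1}=\mu_t\,K_t(h_t,u^0_t,\mu_t).
\end{equation}
The M3FG is obtained by using $\mu_t$ in place of $\mu^N_t$ in \eqref{eq:finite}, \eqref{eq:objectives} and in all policies. We write $J(\hat\pi,\pi,\pi^0)$ for the objective of a minor player who deviates to $\hat\pi$, and $J^0(\pi,\pi^0)$ for the major objective. Since $\mu_t$ is a function of $h_t$, it is also defined along every play of the finite game, and we will compare it with $\mu^N_t$ there.

\paragraph{Mean field equilibrium.}
The exploitabilities of a pair $(\pi,\pi^0)$ are
\[
\mathcal E\coloneqq\sup_{\hat\pi}J(\hat\pi,\pi,\pi^0)-J(\pi,\pi,\pi^0),\qquad
\mathcal E^0\coloneqq\sup_{\sigma}J^0(\pi,\sigma)-J^0(\pi,\pi^0),
\]
where the suprema run over all policies. For Markov pairs, they can be computed by dynamic programming over Markov deviations. The pair is a major-minor mean field Nash equilibrium (M3FNE) if $\mathcal E=\mathcal E^0=0$.

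To use a pair in the finite game, we let the major player evaluate $\pi^0$ at the predicted MF. From now on, $\pi^0$ is therefore a function of $h_t$ alone, which changes nothing in the M3FG. Her \emph{deviations} may still use $\mu^N_t$.

\section{Theoretical Analysis}

\paragraph{Continuity assumptions.}
We first quantify the feedback from the MF that does not pass through the major player's decisions.

\begin{assumption}\label{ass:kernel}
The kernels $P$, $P^0$ and the rows of $K_t$ are $\gamma$-Lipschitz in $\mu$. We call $\Gamma\coloneqq\gamma T$ the total feedback.
\end{assumption}

\begin{assumption}\label{ass:reward}
The rewards $r,r^0$ take values in $[-1,1]$ and are $1$-Lipschitz in $\mu$. The policy $\pi$ is $L_\Pi$-Lipschitz in $\mu$.
\end{assumption}

After rescaling the rewards, both follow from Assumptions 1--3 of \citet{cui2024}. Our bounds are exponential in $\Gamma$, as one must expect from \citet{yardim2024}, so they are of interest when $\Gamma$ is bounded. This covers two natural settings. First, suppose that $P$ and $P^0$ do not depend on $\mu$, as in the analysis of fictitious play by \citet{cui2024}. Then every pair of policies can be used with $\Gamma=L_\Pi=0$, by evaluating $\pi$ at the predicted MF too. Second, suppose that the MF and the minor actions enter the kernels only through terms proportional to a step size $\Delta t$. Then $\Gamma$ stays bounded when a fixed time interval is discretized more finely. In both settings the effect of major actions is unrestricted.

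Next, we measure how sharply the major player can react.

\begin{definition}
Let $\alpha\in[1,2]$ and $L>0$. A major policy $\sigma$ is \emph{$(\alpha,L)$-regular} if $\mu\mapsto\sigma_t(u^0\mid h_t,\mu)^{1/\alpha}$ is $L$-Lipschitz for all $t$, $h_t$ and $u^0$.
\end{definition}

The case $\alpha=1$ contains the equi-Lipschitz policies of \citet{cui2024}. The case $\alpha=2$ contains softmax policies with $L$-Lipschitz logits, whose log-probabilities are $2L$-Lipschitz.

\paragraph{Propagation of chaos.}
Our main result bounds the error of the predicted MF along the history that is actually played.

\begin{theorem}\label{thm:chaos}
Consider Assumption~\ref{ass:kernel}, and let all minor players use $\pi$ in the finite game.
\begin{enumerate}[(a)]
\item For every major strategy,
\[
\max_{t<T}\E\norm{\mu^N_t-\mu_t}\le\varepsilon_{\mathrm{all}}\coloneqq e^{3\Gamma}\sqrt{\frac{2(w\ln2+T\ln m)}{N}}.
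\]
\item For every $(\alpha,L)$-regular major policy,
\[
\max_{t<T}\E\norm{\mu^N_t-\mu_t}\le\varepsilon_{\alpha,L}\coloneqq m\,e^{7\Gamma}(12\ell_N)^{w+1}
\max\bigg\{\frac1{\sqrt N},\ \Big(\frac{L^\alpha T}{N^{1+\alpha}}\Big)^{\frac1{2+\alpha}}\bigg\}.
\]
\end{enumerate}
\end{theorem}

Part (a) follows from the usual counting argument once the minor players are decoupled (Appendix~\ref{app:decouple}). The main work is in part (b). Over the whole horizon, the major history may reveal a great deal about each minor player, so stability bounds do not apply directly. We therefore cut time into windows in which it reveals little. Within a window, the flow of players between any two states matches its prediction up to a small \emph{relative} error and a few exceptional players (Appendix~\ref{app:window}). Across windows the exceptional players add up, but the relative errors cost only a polylogarithmic factor (Appendix~\ref{app:products}). Balancing the two errors gives the exponent (Appendix~\ref{app:chaos}).

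\paragraph{Approximate Nash equilibrium.}
Theorem~\ref{thm:chaos} does not say that a policy generates similar major histories in the finite game and in the M3FG. This is not needed, because it suffices to imitate each deviation by some history-dependent policy in the M3FG. Let $\mathcal E_N$ and $\mathcal E^0_N$ be the largest gains of a minor player and of the major player from deviating to any strategy in the finite game. Let $\mathcal E^0_{N,\alpha,L}$ be the largest major gain over $(\alpha,L)$-regular policies.

\begin{corollary}\label{cor:nash}
Under Assumptions~\ref{ass:kernel} and~\ref{ass:reward},
\[
|\mathcal E^0_N-\mathcal E^0|\le2\varepsilon_{\mathrm{all}},\qquad
|\mathcal E^0_{N,\alpha,L}-\mathcal E^0|\le2\varepsilon_{\alpha,L},\qquad
\mathcal E_N\le\mathcal E+(3+L_\Pi)\,e^{5\Gamma}\sqrt{w/N}.
\]
\end{corollary}

The proof is in Appendix~\ref{app:nash}. For bounded $\Gamma$, only the major player's incentives deteriorate with the horizon.

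\section{Lower Bounds}

\subsection{Problems}

In both problems below, the minor players have one action and zero reward, the major player has one state, and $\Gamma=0$.

\paragraph{Door problem.}
Each minor player is on the side $-$ or $+$ of a wall, and stands either in the room or at the door. Thus $\mathcal X=\{-,+\}\times\{\mathrm{room},\mathrm{door}\}$. The initial distribution is uniform on the two rooms. The major player has three actions:
\begin{itemize}[nosep]
\item \emph{call}: every player goes to the door on her own side;
\item \emph{thin}: every player at the door returns to her room with probability $1/2$;
\item \emph{swap}: every player at the door changes sides.
\end{itemize}
The reward $r^0(\mu)$ is the mass on side $+$ minus the mass on side $-$.

\paragraph{Counter problem.}
Each minor player has a counter in $\{-T,\dots,T\}$, initially zero, and a fair coin in $\{-1,1\}$ that is redrawn at every step. The major player either does nothing or makes all players add their coins to their counters, with truncation at $\pm T$. Her reward is the average sign of the counters.

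\medskip
In both problems, every action commutes with the reversal of all signs. The predicted MF is therefore always symmetric, and every major policy earns zero in the M3FG and forms an M3FNE. In the finite game, every policy that ignores $\mu^N_t$ also earns zero. Hence the value $J^0_N$ of a deviation equals its gain, and it is also a lower bound on $\max_t\E\norm{\mu^N_t-\mu_t}$.

\subsection{Results}

\paragraph{Sharp rates.}
In the door problem, the major player can thin the crowd at the door to about $n$ players, and swap if side $-$ has a surplus there. The surplus is of order $\sqrt n$, so this works until the imbalance between the sides reaches $b\approx n^{-1/2}$. Getting there takes about $Nb^2$ swaps, and a regular policy needs about $(Nb/L)^\alpha$ attempts per swap. Appendix~\ref{app:lower} turns this calculation into the following result.

\begin{theorem}\label{thm:lower}
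Consider the door problem, and let $T'\coloneqq T/\log_2(16N)$. There is an absolute constant $c>0$ such that the following holds for all $\alpha\in[1,2]$ and $L>0$.
\begin{enumerate}[(a)]
\item Let $b\coloneqq\min\big\{1,\sqrt{T'/N},(L^\alpha T'/N^{1+\alpha})^{1/(2+\alpha)}\big\}$. If $T'\ge8$ and $b\ge N^{-1/2}$, then some $(\alpha,L)$-regular Markov policy earns $J^0_N\ge cb$.
\item Some $(\alpha,L)$-regular Markov policy earns $J^0_N\ge1-8N\max\{2,N/L\}^\alpha/T'$.
\end{enumerate}
\end{theorem}

The sampling error at time zero is already of order $N^{-1/2}$. So for fixed $w\ge4$, $m\ge3$ and $\Gamma$, the worst-case MF error against $(\alpha,L)$-regular policies is $\min\{1,\varepsilon_{\mathrm{all}},\varepsilon_{\alpha,L}\}$ up to powers of $\ell_N$, jointly in $N$, $T$ and $L$. The choice $\alpha=1$, $L=N$ gives the lower bounds for arbitrary strategies. Together with Corollary~\ref{cor:nash}, this locates the critical horizons.

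\begin{corollary}\label{cor:threshold}
Fix $w\ge4$, $m\ge3$, $\Gamma$, $\alpha$ and $L$. Let $T=\lceil N^\beta\rceil$ and $N\to\infty$. If $\beta<1+\alpha$, then $\mathcal E^0_{N,\alpha,L}\to0$, uniformly over all games and M3FNE satisfying Assumptions~\ref{ass:kernel} and~\ref{ass:reward}. If $\beta>1+\alpha$, then $\mathcal E^0_{N,\alpha,L}\to1$ for every M3FNE of the door problem. The same holds for $\mathcal E^0_N$, with threshold $\beta=1$.
\end{corollary}

\paragraph{Tabular policies.}
For $\alpha=1$ and $L=N$, the policy in our proof acts on empirical distributions by a threshold rule: at prescribed times, swap with probability $1/2$ if $\mu(-,\mathrm{door})>\mu(+,\mathrm{door})$. This rule is constant on the cells of any partition of the simplex that respects this half-space. So for every $\delta>0$, it is a blockwise constant policy on a suitable $\delta$-partition in the sense of \citet{cui2024}. Allowing such policies in place of Lipschitz ones shortens the critical horizon from $N^2$ to $N$.

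\paragraph{Large state spaces.}
Finally, the dependence of Theorem~\ref{thm:chaos}(b) on $w$ cannot be dropped, even for a single linear reward. The argument is a version of the boosting attack in adaptive data analysis \citep{blum2015}.

\begin{proposition}\label{prop:counter}
In the counter problem, there are $(\alpha,1/2)$-regular Markov policies with $J^0_N\to1$ whenever $T/N^{1+\alpha/2}\to\infty$.
\end{proposition}

\section{Conclusion and Discussion}

We have determined how long an M3FG describes the finite game when the major player watches the population. The critical horizon is $N$ for arbitrary strategies and $N^{1+\alpha}$ for $(\alpha,L)$-regular policies, up to logarithmic factors. In particular, the Lipschitz condition on the major player extends the range of the model by a factor of about $N$. Some questions remain. We have not identified the correct power of the logarithm, and ours grows with the number of minor states, so the bounds are asymptotic in nature. The lower bound for $\alpha=2$ uses a policy without full support, and the horizon for Markov softmax policies alone could be longer than $N^3$. It would also be useful to replace bounded total feedback by a stability condition on the MF dynamics.

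\appendix

\section{Decoupling the Minor Players}\label{app:decouple}

In this section, we reduce Theorem~\ref{thm:chaos} to a statement about players who interact only through the major history.

\paragraph{Auxiliary game.}
The auxiliary game is the finite game with $P^0$ evaluated at $\mu_t$ instead of $\mu^N_t$. Let $\eta\coloneqq\max_{t<T}\E\norm{\mu^N_t-\mu_t}$, computed in the auxiliary game. Couple the two games step by step, using a maximal coupling for the major state. At each step, they separate for the first time with probability at most $\gamma\eta/2$. Hence, for every function $\Phi$ of the play with values in an interval of length $2$,
\begin{equation}\label{eq:aux}
|\E_{\mathrm{finite}}\Phi-\E_{\mathrm{auxiliary}}\Phi|\le\Gamma\eta .
\end{equation}
From here to the end of Appendix~\ref{app:chaos}, we work in the auxiliary game.

\paragraph{Shared randomness.}
We use correlated sampling, see e.g.\ \citet{holenstein2007}. For a finite set $\mathcal S$, let $\xi$ be an i.i.d.\ sequence of uniform points in $\mathcal S\times[0,1]$. For a distribution $p$ on $\mathcal S$, let $F(p,\xi)\coloneqq y$, where $(y,v)$ is the first point with $v\le p(y)$. Then $F(p,\xi)\sim p$. The outputs for $p$ and $p'$ agree if the first point below $\max\{p,p'\}$ is also below $\min\{p,p'\}$. Therefore
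\begin{equation}\label{eq:sampling}
\Prob\big(F(p,\xi)\ne F(p',\xi)\big)\le\norm{p-p'}.
\end{equation}
Take independent sequences $\xi^i_t$ for $0\le i\le N$, and generate the major states with $\xi^0_t$. Generate each minor player, together with a \emph{copy} that starts at $\bar x^i_0=x^i_0$, by
\[
x^i_{t+1}=F\big(K_t(h_t,u^0_t,\mu^N_t)(x^i_t,\cdot),\xi^i_t\big),\qquad
\bar x^i_{t+1}=F\big(K_t(h_t,u^0_t,\mu_t)(\bar x^i_t,\cdot),\xi^i_t\big).
\]
If a strategy uses past minor actions, we draw them after each transition from their conditional law, with fresh randomness. Let $\bar\mu^N_t$ be the empirical distribution of the copies, and put $\bar\eta_t\coloneqq\E\norm{\bar\mu^N_t-\mu_t}$ and $\bar\eta\coloneqq\max_{t<T}\bar\eta_t$.

\begin{lemma}\label{lem:decouple}
Under Assumption~\ref{ass:kernel}, every major strategy satisfies
\[
\eta\le e^{2\Gamma}\bar\eta,\qquad \bar\eta_t\le\sqrt{2(w\ln2+t\ln m)/N}.
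\]
If the strategy depends only on $h_t$, then $\bar\eta\le\sqrt{w/N}$.
\end{lemma}

\begin{proof}
Let $d_t$ be the expected fraction of players with $x^i_t\ne\bar x^i_t$. Since $\xi^i_t$ is independent of the past and of $u^0_t$, inequality \eqref{eq:sampling} gives
\begin{equation}\label{eq:gronwall}
d_{t+1}\le d_t+\gamma\E\norm{\mu^N_t-\mu_t},\qquad \E\norm{\mu^N_t-\mu_t}\le\bar\eta+2d_t .
\end{equation}
Thus $\bar\eta+2d_t$ grows by a factor of at most $1+2\gamma$ per step. As $d_0=0$, the first bound follows.

For the second bound, condition on $x^0_0$ and all $\xi^0_s$. If the system is run with a fixed action sequence $u^0_0,\dots,u^0_{t-1}$, then $\mu_t$ is deterministic and the copies are i.i.d.\ with law $\mu_t$. For $v\in\{-1,1\}^{\mathcal X}$, Hoeffding's lemma gives
$\E\exp(\theta\langle v,\bar\mu^N_t-\mu_t\rangle)\le\exp(\theta^2/(2N))$ for all $\theta$.
Under any strategy, $\norm{\bar\mu^N_t-\mu_t}$ is at most the maximum of these $2^wm^t$ sub-Gaussian variables. The mean of this maximum is at most $\sqrt{2\ln(2^wm^t)/N}$.

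In the last case, the major history is independent of the minor players' initial states and noise. Given the history, the copies are i.i.d., so $\bar\eta_t\le\E\sum_x\sqrt{\mu_t(x)/N}\le\sqrt{w/N}$.
\end{proof}

By \eqref{eq:aux} and Lemma~\ref{lem:decouple}, the left-hand side in Theorem~\ref{thm:chaos} is at most
\begin{equation}\label{eq:reduction}
(1+\Gamma)\eta\le e^{3\Gamma}\bar\eta .
\end{equation}

\section{Flows over One Window}\label{app:window}

Fix times $s<s'<T$ and states $x,y$. Let $G\coloneqq K_s(h_s,u^0_s,\mu_s)\cdots K_{s'-1}(h_{s'-1},u^0_{s'-1},\mu_{s'-1})$. The realized and predicted flows of copies from $x$ to $y$ are
\[
\hat n\coloneqq\big|\{i:\bar x^i_s=x,\ \bar x^i_{s'}=y\}\big|,\qquad n\coloneqq N\bar\mu^N_s(x)\,G(x,y).
\]

\begin{lemma}\label{lem:window}
Consider Assumption~\ref{ass:kernel} and an $(\alpha,L)$-regular major policy $\sigma$. If $s'-s\le\tau$ and
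\begin{equation}\label{eq:lambda}
\frac{8e^{4\Gamma}\ell_N^2\,L\,(m\tau)^{1/\alpha}}{N}\le\lambda\le\frac16,
\end{equation}
then $\E\big(|\hat n-n|-3\lambda n\big)_+\le4/\lambda$.
\end{lemma}

Step 3 below follows the composition argument of \citet{dwork2010}. Step 4 is a form of the principle that privacy implies generalization \citep{dwork2015,bassily2016}; see \citet{feldman2017} for related bounds for rare events. A regular policy need not be private, since it may give probability zero to an action. Step 1 removes this obstacle.

\begin{proof}
Condition on everything up to the states at time $s$. Let $\omega_i\coloneqq(\xi^i_s,\dots,\xi^i_{s'-1})$ and $\omega\coloneqq(\omega_1,\dots,\omega_N)$, and let $H\coloneqq(u^0_s,x^0_{s+1},\dots,u^0_{s'-1},x^0_{s'})$. The pair $(H,\omega)$ determines all states in the window, and the law of $H$ given $\omega$ is
\[
p(H\mid\omega)=\prod_{t=s}^{s'-1}\sigma_t\big(u^0_t\mid h_t,\mu^N_t(H,\omega)\big)\,P^0(x^0_{t+1}\mid x^0_t,u^0_t,\mu_t).
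\]

\paragraph{Step 1: Adding exploration.}
Let $a\coloneqq(m\tau)^{-1/\alpha}$. Define $q(H\mid\omega)$ in the same way from the policy $q_t\coloneqq(\sigma_t+a^\alpha)/(1+1/\tau)$. Then $p\le(1+1/\tau)^\tau q\le eq$. The quantity to be bounded is nonnegative, so we may draw $H$ from $q(\cdot\mid\omega)$ at the cost of a factor $e$. We do so from now on.

\paragraph{Step 2: Resampling one player.}
Fix $i$, and let $\omega^{(i)}$ be $\omega$ with $\omega_i$ replaced by a sample $\omega_i'$ independent of $(H,\omega)$. Compare the minor states determined by $(H,\omega)$ and by $(H,\omega^{(i)})$. Let $D_t$ count player $i$ and all players whose states have differed by time $t$. Then $D_s=1$, and the two empirical MFs at time $t$ are within $2D_t/N$ of each other.

Given the past of both systems and $u^0_t$, inequality \eqref{eq:sampling} shows that each uncounted player becomes counted with probability at most $2\gamma D_t/N$, independently of the others. For $\theta\in[0,1]$, it follows that
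\[
\E\big[e^{\theta D_{t+1}}\mid\text{past}\big]\le\exp\big(\theta D_t+2\gamma D_t(e^\theta-1)\big)\le e^{(1+4\gamma)\theta D_t}.
\]
Iterating backwards from $\theta=e^{-4\Gamma}$ gives $\E\exp(e^{-4\Gamma}D_{s'})\le e$. With $A\coloneqq e^{4\Gamma}\ell_N$, we obtain $\Prob(D_{s'}>A)\le1/N$.

\paragraph{Step 3: Bounding the likelihood ratio.}
Put $\rho\coloneqq\lambda/\ell_N\le1$, so that \eqref{eq:lambda} gives $2AL/N\le\rho a/4$. Consider a time $t$ with $D_t\le A$. Let $v(u)$ and $v'(u)$ be the values of $(\sigma_t(u\mid h_t,\cdot)+a^\alpha)^{1/\alpha}$ at the empirical MFs of the original and the resampled system. This expression is the $\alpha$-norm of the vector $(\sigma_t^{1/\alpha},a)$. Hence $v\ge a$, and regularity gives $|v-v'|\le\rho a/4\le v/2$.

The logarithm of the ratio of the two action probabilities is $z_t(u)=\alpha\ln(v(u)/v'(u))$, so
\[
|z_t(u)|\le\frac{2|v(u)-v'(u)|}{\min\{v(u),v'(u)\}}\le\frac{\rho a}{v(u)}\le\rho .
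\]
Write $q_t(u)$ for the action probabilities in the original system. Since $q_t(u)\le v(u)^\alpha$ and $\alpha\le2$,
\[
\sum_uq_t(u)z_t(u)^2\le\rho^2a^2\sum_uv(u)^{\alpha-2}\le m\rho^2a^\alpha=\rho^2/\tau .
\]
We now use twice that $e^z\le1+z+z^2$ for $|z|\le1$. First, the identity $\sum_uq_t(u)e^{-z_t(u)}=1$ gives $\sum_uq_t(u)z_t(u)\le\rho^2/\tau$. Second, we conclude that $\sum_uq_t(u)e^{z_t(u)/\rho}\le1+2/\tau$.

Therefore $Z\coloneqq\sum_tz_t(u^0_t)\mathbf 1\{D_t\le A\}$ satisfies $\E e^{Z/\rho}\le e^2$, and so $\Prob(Z>\lambda)\le e^{2-\ell_N}=1/N$. On the event $D_{s'}\le A$, the variable $Z$ is the logarithm of $q(H\mid\omega)/q(H\mid\omega^{(i)})$, because the factors $P^0$ cancel. Thus
\[
\Prob\big(q(H\mid\omega)>e^\lambda q(H\mid\omega^{(i)})\big)\le2/N .
\]
Let $\varphi$ take values in $[0,1]$. Outside this event, we bound $q(H\mid\omega)$ by $e^\lambda q(H\mid\omega^{(i)})$. We then exchange the roles of $\omega$ and $\omega^{(i)}$, whose joint law is symmetric. This yields
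\begin{equation}\label{eq:swap}
\E\varphi(H,\omega)\le e^\lambda\E\varphi(H,\omega^{(i)})+\frac2N,\qquad
\E\varphi(H,\omega^{(i)})\le e^\lambda\E\varphi(H,\omega)+\frac2N,
\end{equation}
where $H\sim q(\cdot\mid\omega)$ in all four expectations.

\paragraph{Step 4: Comparing the flows.}
Write $\hat n=\sum_ig_i(H,\omega_i)$, where $g_i$ indicates that copy $i$ goes from $x$ to $y$. For fixed $H$, the mean of $\sum_ig_i(H,\omega_i')$ over the fresh samples is $n$. Let $Y$ be either of
\[
Y_1\coloneqq\hat n-e^{2\lambda}n,\qquad Y_2\coloneqq e^{-2\lambda}n-\hat n,
\]
and let $\psi(z)\coloneqq1/(1+e^{-\lambda z})$. For fixed $H$, replacing $\omega$ by $\omega^{(i)}$ changes $Y$ by at most one, and hence changes $\psi(Y)$ by a factor between $e^{-\lambda}$ and $e^\lambda$. Apply \eqref{eq:swap} to $\varphi=g_i\psi(Y)$ and sum over $i$. Since $\omega_i'$ is independent of $(H,\omega)$, we get
\[
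\E[\hat n\psi(Y)]\le e^{2\lambda}\E[n\psi(Y)]+2,\qquad
e^{-\lambda}\E[n\psi(Y)]\le e^\lambda\E[\hat n\psi(Y)]+2 .
\]
Using the first inequality for $Y_1$ and the second for $Y_2$ gives $\E[Y_k\psi(Y_k)]\le2$ for $k=1,2$. For every real $z$, we have $z_+-z\psi(z)=|z|/(1+e^{\lambda|z|})\le1/(e\lambda)$. Hence $\E(Y_k)_+\le2+1/(e\lambda)$.

Since $\lambda\le1/6$, we have $(|\hat n-n|-3\lambda n)_+\le(Y_1)_++(Y_2)_+$. Restoring the factor $e$ from Step 1 gives the bound $4e+2/\lambda\le4/\lambda$.
\end{proof}

\section{Stability of Products of Stochastic Matrices}\label{app:products}

The next lemma is deterministic, so it also applies to matrices that are chosen adaptively.

\begin{lemma}\label{lem:products}
Let $G_j,\hat G_j$, $j\in[M]$, be stochastic $w\times w$ matrices, let $\nu_0$ be a distribution, and put $\nu_j\coloneqq\nu_{j-1}\hat G_j$. For $0<\epsilon\le1/2$,
\[
\norm{\nu_M-\nu_0G_1\cdots G_M}\le2\epsilon\big(12\ln(eM)\big)^{w-1}
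+2\sum_{j,x,y}\nu_{j-1}(x)\Big(|\hat G_j(x,y)-G_j(x,y)|-\epsilon G_j(x,y)\Big)_+ .
\]
\end{lemma}

Step 1 reduces the number of states by a random restriction. This idea is due to \citet{brody2010} and \citet{steinberger2013}. For chains driven by one fair bit per step, a bound of the type \eqref{eq:score} is Theorem~1.5 of \citet{steinke2014}. We need transition probabilities of arbitrary size, so we give a full proof.

\begin{proof}
\textbf{Step 1: Sums of centered terms.}
Consider a Markov chain $X_0,\dots,X_n$ with $n\le M$, in which each $X_j$ takes at most $k$ values. Consider also terms $s_j=s_j(X_{j-1},X_j)\in[-1,1]$ with $\E[s_j\mid X_{j-1}]=0$. Let $\Lambda_k$ be the supremum of $\E\big|\E[\sum_js_j\mid X_n]\big|$ over all such data. With $B\coloneqq3\ln(eM)$, we show by induction that
\begin{equation}\label{eq:score}
\Lambda_k+1\le(4B)^{k-1}.
\end{equation}
Clearly $\Lambda_1=0$. Let $k\ge2$. By conditioning and Jensen's inequality, we may assume that $X_0$ is deterministic. Label the states at each time by $[k]$, and give unused states arbitrary transitions and $s_j=0$.

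Write $X_j=\phi_j(X_{j-1})$ for random maps $\phi_j\colon[k]\to[k]$, where all values $\phi_j(x)$ are independent. Let $\theta_j$ be the probability that $\phi_j$ is not a bijection. Given the other values, at most one value of $\phi_j(x)$ makes $\phi_j$ a bijection. So the most likely value of $\phi_j(x)$ has probability at least $1-\theta_j$. The remaining values contribute at most $\theta_j$ to $\E|s_j(x,\phi_j(x))|$. By centering, the most likely value also contributes at most $\theta_j$. Hence
\begin{equation}\label{eq:collision}
\E|s_j(x,\phi_j(x))|\le2\theta_j\quad\text{for all }x.
\end{equation}

Take fair bits $\beta_j\in\{0,1\}$, independent of each other and of the maps, and put $S\coloneqq\sum_j\beta_js_j$. Then $\E[\sum_js_j\mid X_n]=2\E[S\mid X_n]$. Call $j$ a \emph{cut} if $\beta_j=0$ and $\phi_j$ is not a bijection. Let $c_1<\dots<c_I$ be the cuts, and put $c_0\coloneqq0$ and $c_{I+1}\coloneqq n+1$. Then
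\[
S=\sum_{i=1}^{I+1}S_i,\qquad S_i\coloneqq\sum_{c_{i-1}<j<c_i}\beta_js_j .
\]

We first show that the $S_i$ are small. By \eqref{eq:collision} and $(3/2)^z\le1+z/2$ on $[0,1]$, the factor $(3/2)^{\beta_j|s_j|}\mathbf 1\{j\text{ is not a cut}\}$ has conditional mean at most $\frac12(1-\theta_j)+\frac12(1+\theta_j)=1$ given the past. The products of these factors after a fixed time $l$ thus form a nonnegative supermartingale. Let $R_l$ be the sum of $\beta_j|s_j|$ from time $l+1$ until the next cut or the end. The maximal inequality gives $\Prob(R_l\ge z)\le(2/3)^z$ for $z\ge 0$. Since $|S_i|\le R_{c_{i-1}}$ and $R_n=0$,
\begin{equation}\label{eq:tails}
\E\sum_i(|S_i|-B)_+\le\sum_{l<n}\E(R_l-B)_+\le\frac{M(2/3)^B}{\ln(3/2)}\le1 .
\end{equation}

Let $\mathcal G$ be generated by all bits and by the maps $\phi_j$ with $\beta_j=0$. Given $\mathcal G$, the cuts are fixed and $X$ is still a Markov chain. So is $Y_i\coloneqq X_{c_i}$, $0\le i\le I$, and each $Y_i$ takes at most $k-1$ values. Moreover, $\E[S_i\mid\mathcal G,Y_{i-1}]=0$. Let $S_i'$ be $S_i$ clipped to $[-B,B]$, and define
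\[
\tilde S_i\coloneqq S_i'-\E[S_i'\mid\mathcal G,Y_{i-1}]\quad(i\le I),\qquad\tilde S_{I+1}\coloneqq S'_{I+1}.
\]
By \eqref{eq:tails}, $\E\sum_i|S_i-\tilde S_i|\le2$. For $i\le I$, the terms $\bar s_i\coloneqq\E[\tilde S_i\mid\mathcal G,Y_{i-1},Y_i]$ are bounded by $2B$ and centered given $(\mathcal G,Y_{i-1})$. By the Markov property,
\[
\E\Big[\sum_{i\le I}\tilde S_i\Bigm|\mathcal G,Y_I,X_n\Big]=\E\Big[\sum_{i\le I}\bar s_i\Bigm|\mathcal G,Y_I\Big],
\]
and the right-hand side has mean absolute value at most $2B\Lambda_{k-1}$. Altogether, $\Lambda_k\le2(2B\Lambda_{k-1}+B+2)$. Since $B\ge3$, this gives $\Lambda_k+1\le4B(\Lambda_{k-1}+1)$ and proves \eqref{eq:score}.

\paragraph{Step 2: Relative errors.}
Suppose that $\tilde G_j$ is stochastic and $|\tilde G_j-G_j|\le\epsilon G_j$ entrywise. Write $\tilde G_j=G_j(1+\epsilon s_j)$ entrywise, with $|s_j|\le1$. For $\vartheta\in[0,1]$, consider the chain with initial law $\nu_0$ and matrices $G_j(1+\vartheta\epsilon s_j)$. Differentiating the path probabilities gives
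\[
\frac{d}{d\vartheta}\Prob_\vartheta(X_M=y)=\E_\vartheta\Big[\mathbf 1\{X_M=y\}\sum_j\frac{\epsilon s_j}{1+\vartheta\epsilon s_j}\Big].
\]
The summands are bounded by $2\epsilon$ and centered given $X_{j-1}$ under $\Prob_\vartheta$. Summing absolute values over $y$ and integrating over $\vartheta$, we obtain
\[
\norm{\nu_0\tilde G_1\cdots\tilde G_M-\nu_0G_1\cdots G_M}\le2\epsilon\Lambda_w\le2\epsilon(4B)^{w-1}.
\]

\paragraph{Step 3: Remaining errors.}
Fix $j$ and $x$, and let $d\coloneqq\hat G_j(x,\cdot)-G_j(x,\cdot)$. Clip each entry $d(y)$ to $[-\epsilon G_j(x,y),\epsilon G_j(x,y)]$. This changes $d$ in norm by $z_j(x)\coloneqq\sum_y(|d(y)|-\epsilon G_j(x,y))_+$, so the sum of the clipped entries is at most $z_j(x)$ in absolute value. Scale down either the positive or the negative entries until the sum is zero, and add the result to $G_j(x,\cdot)$. This defines matrices $\tilde G_j$ as in Step 2, with $\norm{\hat G_j(x,\cdot)-\tilde G_j(x,\cdot)}\le2z_j(x)$. Stochastic matrices do not increase the norm, so telescoping gives
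\[
\norm{\nu_M-\nu_0\tilde G_1\cdots\tilde G_M}\le\sum_j\norm{\nu_{j-1}(\hat G_j-\tilde G_j)}\le2\sum_{j,x}\nu_{j-1}(x)z_j(x).
\]
Together with Step 2, this proves the lemma.
\end{proof}

\section{Propagation of Chaos}\label{app:chaos}

\begin{proof}[Proof of Theorem~\ref{thm:chaos}]
Part (a) follows from \eqref{eq:reduction} and Lemma~\ref{lem:decouple}. For part (b), let $b$ be the maximum in the definition of $\varepsilon_{\alpha,L}$. By \eqref{eq:reduction}, it suffices to show for every $t<T$ that
\begin{equation}\label{eq:goal}
\bar\eta_t\le m\,e^{4\Gamma}(12\ell_N)^{w+1}\,b .
\end{equation}
Put $\lambda\coloneqq16\,m\,e^{4\Gamma}\ell_N^2\,b$. If $\lambda>1/6$, then \eqref{eq:goal} follows from $\bar\eta_t\le2<12\lambda$. If $t\le Nb^2$, it follows from Lemma~\ref{lem:decouple}, which gives $\bar\eta_t\le\sqrt{2(w\ln2+\ln m)}\,b$. So assume that $\lambda\le1/6$ and $t>Nb^2$.

Let $M\coloneqq\lceil Nb^2\rceil$. Since $N^{-1/2}\le b<1$, we have $M\le\min\{t,N,2Nb^2\}$. Choose times $0=t_0<\dots<t_M=t$ with gaps at most $\tau\coloneqq\lceil t/M\rceil\le2T/(Nb^2)$. By the definition of $b$,
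\[
L^\alpha\tau\le2(Nb)^\alpha,\qquad\text{and hence}\qquad L(m\tau)^{1/\alpha}/N\le2mb .
\]
Thus \eqref{eq:lambda} holds for every window.

Let $G_j$ be the predicted matrix $G$ of the $j$th window. Let $\hat G_j(x,y)$ be the fraction, among the copies at $x$ at time $t_{j-1}$, of those at $y$ at time $t_j$. If there are no copies at $x$, use the row of $G_j$. Then $\bar\mu^N_{t_j}=\bar\mu^N_{t_{j-1}}\hat G_j$, while $\mu_t=\mu_0G_1\cdots G_M$ by \eqref{eq:mf}.

Apply Lemma~\ref{lem:products} to each realization, with $\nu_0=\bar\mu^N_0$ and $\epsilon=3\lambda$. The terms of the sum in that lemma are exactly $(|\hat n-n|-3\lambda n)_+/N$. Taking expectations and using Lemma~\ref{lem:window} gives
\begin{align*}
\bar\eta_t&\le\E\norm{\bar\mu^N_0-\mu_0}+6\lambda(12\ell_N)^{w-1}+\frac{8Mw^2}{N\lambda}\\
&\le\sqrt w\,b+\tfrac23\,m\,e^{4\Gamma}(12\ell_N)^{w+1}\,b+w^2b .
\end{align*}
Since $\sqrt w+w^2\le24^{w+1}/3$, this proves \eqref{eq:goal}.
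\end{proof}

\section{Approximate Nash Property}\label{app:nash}

\begin{proof}[Proof of Corollary~\ref{cor:nash}]
\textbf{Major player.}
For a major strategy $\sigma$, let $\bar\sigma_t(\cdot\mid h_t)$ be the conditional law of $u^0_t$ given $h_t$ in the auxiliary game. There, the law of $x^0_{t+1}$ given the whole past is $P^0(\cdot\mid x^0_t,u^0_t,\mu_t)$. By induction, $(h_t,u^0_t)$ has the same law as in the M3FG under $\bar\sigma$. Then \eqref{eq:aux} and Assumption~\ref{ass:reward} give
\[
|J^0_N(\pi,\sigma)-J^0(\pi,\bar\sigma)|\le(1+\Gamma)\eta .
\]
By the proof of Theorem~\ref{thm:chaos}, this is at most $\varepsilon_{\mathrm{all}}$, and at most $\varepsilon_{\alpha,L}$ if $\sigma$ is regular. Conversely, every major policy in the M3FG, including $\pi^0$, can be written as a function of $h_t$ alone. It is then regular, and we may take $\bar\sigma=\sigma$. So the two games differ by at most the stated error both in the optimal value and in the value of $\pi^0$. This proves the first two claims.

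\paragraph{Deviating minor player.}
Let player $1$ use any strategy. In the auxiliary game, evaluate her kernel $P$ at $\mu_t$ as well, which doubles the bound in \eqref{eq:aux}. In \eqref{eq:gronwall}, count her as different from her copy from the start, so that $d_0=1/N$. Since $\pi^0$ depends only on $h_t$, we obtain
\[
\eta\le e^{2\Gamma}\big(\sqrt{w/N}+2/N\big)\le2e^{2\Gamma}\sqrt{w/N}.
\]
Replacing $\mu^N_t$ by $\mu_t$ in her reward costs at most $\eta$. After these changes, her reward and the transition of $(x^1_t,h_t)$, given the whole past and her action, are those of the minor player's decision problem in the M3FG. By backward induction, her additional observations cannot raise the optimal value. Hence
\[
J^1_N\le\sup_{\hat\pi}J(\hat\pi,\pi,\pi^0)+(1+2\Gamma)\eta\le\sup_{\hat\pi}J(\hat\pi,\pi,\pi^0)+2e^{4\Gamma}\sqrt{w/N}.
\]

\paragraph{Conforming minor player.}
Now let player $1$ use $\pi$. Her reward, averaged over her action, is bounded by $1$ and is $(1+L_\Pi)$-Lipschitz in $\mu$. In the auxiliary game, $(\bar x^1_t,h_t,u^0_t)$ has the same law as in the M3FG, and $\Prob(x^1_t\ne\bar x^1_t)\le\Gamma\eta$ by \eqref{eq:sampling}. With \eqref{eq:aux} and Lemma~\ref{lem:decouple}, this gives
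\[
|J^1_N-J(\pi,\pi,\pi^0)|\le(1+L_\Pi+3\Gamma)\eta\le(1+L_\Pi)e^{5\Gamma}\sqrt{w/N}.
\]
The last two displays prove the third claim.
\end{proof}

\section{Proofs of the Lower Bounds}\label{app:lower}

Both constructions use the following observation. Let $s(\mu)\in[0,1/2]$ be $L$-Lipschitz. Then choosing between two actions with probabilities $s^\alpha$ and $1-s^\alpha$ is $(\alpha,L)$-regular. Indeed, the derivative of $(1-s^\alpha)^{1/\alpha}$ in $s$ has absolute value $(s^\alpha/(1-s^\alpha))^{1-1/\alpha}\le1$.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Given a parameter $b\in[N^{-1/2},1]$, choose the integer $j\ge1$ for which
\[
\frac1{4Nb^2}<\kappa\coloneqq2^{-j}\le\frac1{2Nb^2}.
\]
The policy works in rounds of $j+2\le\log_2(16N)$ steps. It calls once and thins $j$ times. In the last step, it swaps with probability
\[
f(D)\coloneqq\min\{1/2,\,LD_+/N\}^\alpha,\qquad D\coloneqq N\big(\mu^N_t(-,\mathrm{door})-\mu^N_t(+,\mathrm{door})\big),
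\]
and calls otherwise. This is an $(\alpha,L)$-regular Markov policy.

Let $N_\pm$ be the numbers of players on the two sides, and let $Z\coloneqq N_+-N_-$, so that the reward is $Z/N$. Before the last step of a round, each player is at the door independently with probability $\kappa$. A swap adds $2D$ to $Z$ and occurs only if $D>0$. Hence $Z$ never decreases. Its initial value $Z_0$ is symmetric about zero.

\paragraph{Part (a).}
Use $b$ from the statement, and condition on the state at the start of a round. Then $W\coloneqq D+\kappa Z$ is a sum of independent centered variables bounded by $1$. Its variance is $V=N\kappa(1-\kappa)\ge1/(8b^2)\ge1/8$, and $\E W^4\le3V^2+V\le11V^2$. By H\"older's inequality,
\[
\E W_+=\tfrac12\E|W|\ge\frac{V^{3/2}}{2(\E W^4)^{1/2}}\ge\sqrt{V/44}\ge\frac1{20b}.
\]
If $Z\le Nb/20$, then $\kappa Z\le1/(40b)$, and so $\E D_+\ge1/(40b)$. Put $d\coloneqq1/(80b)$. Since $Df(D)\ge(D_+-d)f(d)$, the expected increase of $Z$ in such a round is at least $f(d)/(40b)$.

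Let $Z_k$ be the value after $k$ rounds. Condition on the event $Z_0\le0$, which has probability at least $1/2$. Either $Z_k-Z_0>Nb/20$ with conditional probability at least $1/2$, or each of the first $k$ rounds starts with $Z\le Nb/20$ with conditional probability at least $1/2$. In both cases,
\begin{equation}\label{eq:drift}
\E Z_k=\E[Z_k-Z_0]\ge\frac14\min\Big\{\frac{Nb}{20},\ \frac{kf(d)}{40b}\Big\}.
\end{equation}
By the definition of $b$,
\[
T'f(d)\ge80^{-2}\,T'\min\{1,(L/(Nb))^\alpha\}\ge80^{-2}Nb^2 .
\]
At every time $t\ge(T-1)/2$, at least $T'/2-2\ge T'/4$ rounds are complete. By \eqref{eq:drift}, the expected reward at such a time is at least an absolute constant times $b$. These times make up at least half of the horizon, and the expected reward at all other times is nonnegative. This proves (a).

\paragraph{Part (b).}
Use the parameter $b=1$. The probability that exactly one player remains at the door, and that she is on side $-$, is $N_-\kappa(1-\kappa)^{N-1}\ge N_-/(8N)$. Each round therefore multiplies $\E N_-$ by at most $1-f(1)/(8N)$. Initially $\E N_-=N/2$, and the reward equals $1-2N_-/N$. Hence
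\[
1-J^0_N\le\frac{j+2}{T}\sum_{k\ge0}\Big(1-\frac{f(1)}{8N}\Big)^k\le\frac{8N}{T'f(1)}=\frac{8N\max\{2,N/L\}^\alpha}{T'} .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:threshold}]
Below the thresholds, $\varepsilon_{\alpha,L}$ and $\varepsilon_{\mathrm{all}}$ respectively tend to zero, and Corollary~\ref{cor:nash} applies. Above them, use Theorem~\ref{thm:lower}(b), with $\alpha=1$ and $L=N$ in the case of arbitrary strategies.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:counter}]
Let $\zeta$ be the average of the current coins, and let the major player add with probability $(\zeta_+/2)^\alpha$. This policy is $(\alpha,1/2)$-regular. The truncation is never active, so the increments of a given player's counter $C_t$ are i.i.d.\ over time. Let $Y$ be one increment. We use the exchangeability of the coins, the symmetry of $\zeta$, the identity $\E\zeta^2=1/N$ and Jensen's inequality to get
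\[
\E Y=\frac{\E|\zeta|^{1+\alpha}}{2^{1+\alpha}}\ge\frac{N^{-(1+\alpha)/2}}{2^{1+\alpha}},\qquad
\E Y^2=\frac{\E|\zeta|^{\alpha}}{2^{1+\alpha}}\le\frac{N^{-\alpha/2}}{2^{1+\alpha}} .
\]
Chebyshev's inequality gives $\Prob(C_t\le0)\le\E Y^2/(t(\E Y)^2)\le8N^{1+\alpha/2}/t$. The expected reward at time $t\ge1$ is thus at least $\max\{-1,\,1-16N^{1+\alpha/2}/t\}$. Averaging over $t$ proves the claim.
\end{proof}

\end{document}
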